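# Uncorrected contrastive learning turns dissipation into expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamics contrastive learning identifies a latent dynamical system when its score contains a correction for the marginal density. In practice this correction is dropped. We determine what is learned instead. For stable linear dynamics, every global minimizer recovers the latents but returns an unstable system with the reciprocal eigenvalues, at every noise level. For non-linear dynamics the model is in general misspecified, and we characterize its near-minimizers for smooth marginals and small noise, with arbitrary measurable encoders and any number of negatives. The latents are still recovered, but the dynamics depend on the direction of the softmax. The usual loss reverses the sign of the mean phase-space contraction, and the symmetrized loss cancels it. Drawing negatives for the past instead of the future identifies the true dynamics exactly, without a density estimate.

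## 1 Introduction

Consider a system with latent state $x_t$, observation $y_t$ and standard Gaussian noise $n_t$,

$$x_{t+1}=f(x_t)+\sigma n_t,\qquad y_t=g(x_t). \tag{1}$$

González Laiz, Schmidt and Schneider (2025) showed that an encoder and a dynamics model, trained together with InfoNCE, recover the latents and $f$ up to an affine map. Their method is called dynamics contrastive learning (DCL). The proof subtracts a correction $\alpha=\log q$ from the score, where $q$ is the latent marginal density. They found no loss in performance from setting $\alpha=0$, and suggest doing so for approximately uniform data.

*Which dynamical system is identified when $\alpha=0$?* One may expect only a negligible error, since $q$ is nearly constant on the scale of the noise. In a stationary system, however, the shape of $q$ is set by the balance between noise and contraction. We show that the error in the mean contraction rate is twice the rate itself.

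**Background.** The unconstrained optimum of InfoNCE is a log density ratio (van den Oord et al., 2018; Ma and Collins, 2018). Identifiability proofs usually make this optimum attainable, through a uniform marginal (Zimmermann et al., 2021) or an additional term in the score (Matthes et al., 2023; DCL). Two earlier works are closest to ours. Eysenbach et al. (2024) assume isotropic Gaussian representations that encode the density ratio exactly, and find that the conditional mean is a shrunken version of the predictor. Baptista et al. (2025) solve one-sided and two-sided contrastive problems for Gaussian data and linear encoders. Our main result needs neither a Gaussian marginal, nor a linear encoder, nor an attainable optimum.

**Contributions.** Section 2 defines a family of losses containing the forward, backward and symmetrized InfoNCE. Section 3 determines the encoder and the dynamics learned by each member, with a rate for the one-sided losses. Section 4 gives exact results at every noise level: the reciprocal spectrum, the failure of a freely learned correction, and identification by the backward loss.

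## 2 Contrastive learning in both directions of time

The model consists of an encoder $h:\mathbb R^D\to\mathbb R^d$ and a dynamics model $\hat f:\mathbb R^d\to\mathbb R^d$. Both are arbitrary Borel maps. The score is

$$\psi(y,y')=-\frac{|\hat f(h(y))-h(y')|^2}{2\sigma^2}. \tag{2}$$

The factor $2\sigma^2$ only fixes the units of the embedding, so the learner need not know $\sigma$.

Let $(y,y')$ be consecutive observations, and let $y_1^-,\dots,y_M^-$ be independent draws from the marginal. The *forward* loss, used by DCL, is

$$\mathcal L^{\to}=\mathbb E\Big[-\psi(y,y')+\log\frac{e^{\psi(y,y')}+\sum_{j}e^{\psi(y,y_j^-)}}{M+1}\Big].$$

The *backward* loss $\mathcal L^{\leftarrow}$ has $\psi(y_j^-,y')$ in place of $\psi(y,y_j^-)$. The model $\hat f$ still predicts forward in time. With in-batch negatives, the change amounts to transposing the matrix of logits.

We allow $1\le M\le\infty$. For $M=\infty$ the average inside the logarithm is an expectation over $y^-$. For $\lambda\in[0,1]$ put

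$$\mathcal L_\lambda=\lambda\mathcal L^{\to}+(1-\lambda)\mathcal L^{\leftarrow}.$$

The case $\lambda=\frac12$ is the symmetrized loss (Radford et al., 2021).

## 3 Structural identifiability without the correction term

**Data-generating process.** The process (1) is stationary in $\mathbb R^d$ with finite second moments. The map $f$ is a Borel bijection and $g$ is a Borel injection. The state $X$ has density $q$, and $f(X)$ has a density $\bar q$. Any non-degenerate Gaussian noise reduces to (1) by a linear change of latent coordinates.

Write $r=h\circ g$ and $\beta=\nabla\log q$, and define

$$f_\lambda(x)=f(x)-\lambda\sigma^2\beta(f(x)). \tag{3}$$

We measure the loss in units of $\omega=\min(1,M\sigma^d)$, the order of the probability that some negative lies within distance $\sigma$ of the positive. Our main result says that $\mathcal L_\lambda$ identifies $f_\lambda$.

**Theorem 1 (Dynamics learned without correction).** *Fix $d$, $K$ and $\lambda\in[0,1]$. Consider a sequence of systems and models with $\sigma\to0$, along which everything else, including $M$, may vary. Assume:*

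- *(A1) The data follow the process above.*
- *(A2) For $p\in\{q,\bar q\}$, $\log p$ is $C^2$, $\|\nabla^2\log p\|\le K$, and $\int e^{|x|^2/K}p\le K$.*
- *(A3) The model satisfies $\mathcal L_\lambda\le\inf_{h,\hat f}\mathcal L_\lambda+\omega\sigma^2\varepsilon^2$, with $\varepsilon\to0$.*

*Let $\delta>0$. For small $\sigma$ there are numbers $\theta\to0$, orthogonal matrices $Q$, offsets $b$ and uniformly bounded sets $G$, with $\mathbb P\big(X,f(X),f_\lambda(X)\in G\big)\ge1-\delta$, such that:*

*(a) $|r(x)-Qx-b|\le\theta$ for all $x\in G$.*

*(b) Whenever $f_\lambda(x),v\in G$ and $|f_\lambda(x)-v|\le\sigma$,*

$$\big|\hat f(r(x))-r(v)-Q(f_\lambda(x)-v)\big|\le\theta\big(\sigma^2+|f_\lambda(x)-v|\big).$$

*(c) For $\lambda\in\{0,1\}$ one can take $\theta=C(\sigma+\varepsilon)$, with $C=C(d,K,\delta)$.*

*Proof.* See Appendix C, which uses Appendices A and B. ∎

Taking $v=f_\lambda(x)$ and $v=f(x)$ in (b) gives, with probability at least $1-\delta$,

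$$\hat f(r(X))=r(f_\lambda(X))+o(\sigma^2)=r(f(X))-\lambda\sigma^2Q\beta(f(X))+o(\sigma^2).$$

For intuition, the forward softmax models the transition density as proportional to $q(x')e^{\psi}$. The factor $q$ already pulls the next state towards high density, and the predictor has to push outwards to compensate. This push is twice as strong as the contraction of the system.

**Corollary 1 (Sign of the dissipation).** *Assume (A1) and (A2), let $f$ be a $C^1$ diffeomorphism, and put $\mathcal I=\mathbb E|\beta(X)|^2$. The Jacobian $J_{f_\lambda}$ satisfies*

$$\mathbb E\log|\det J_{f_\lambda}(X)|=(\lambda-\tfrac12)\,\sigma^2\mathcal I+O(\sigma^3).$$

The proof is in Appendix D. By the Cramér–Rao bound, $\mathcal I$ stays away from zero. So the true system $f_0$ contracts volume on average, and the system $f_1$ identified by the usual loss expands it at the same leading rate.

**Corollary 2 (Learned drift).** *In Theorem 1, let $f(x)=x+\sigma^2a(x)$, with $a$ locally bounded uniformly along the sequence. Then, with probability at least $1-\delta$,*

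$$\sigma^{-2}Q^\top\big(\hat f(r(X))-r(X)\big)=a(X)-\lambda\nabla\log q(X)+o(1).$$

This is (b) with $v=x$. For a stationary diffusion $dx=a\,dt+dW$, the three standard losses thus select three classical vector fields (Nelson, 1967; Song et al., 2021).

| Loss | Learned drift | Meaning | Gradient case $a=-\nabla E$ |
|---|---|---|---|
| backward | $a$ | true drift | $-\nabla E$ |
| symmetrized | $a-\frac12\nabla\log q$ | probability flow | $0$ |
| forward | $a-\nabla\log q$ | minus the drift of the time reversal | $+\nabla E$ |

For gradient systems, the usual loss turns wells into peaks.

**Note on assumptions.** (A2) allows multimodal marginals and maps far from the identity. To build examples, take any $\bar q$ satisfying (A2) and let $q=\bar q*\mathcal N(0,\sigma^2I)$. Then

$$\nabla^2\log q=\sigma^{-4}\operatorname{Cov}(f(x_t)\mid x_{t+1})-\sigma^{-2}I.$$

The Brascamp–Lieb and Cramér–Rao inequalities give (A2) for $q$, with a larger constant, when $\sigma$ is small. Any Borel bijection carrying $q$ to $\bar q$ is then an admissible $f$.

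(A3) does not require a minimizer to exist. For $\lambda>0$ its tolerance has the right order: the ground-truth model is within $O(\omega\sigma^2)$ of the infimum (Appendix C, Step 1), and it violates (b).

## 4 Exact identification at any noise level

In two cases the minimizers can be found exactly, without (A2).

**Theorem 2 (Exact minimizers).** *Assume (A1), with any $\sigma>0$ and $1\le M\le\infty$. The following identities are understood almost everywhere.*

*(a) The minimizers of $\mathcal L^{\leftarrow}$ are exactly the models with $r(x)=Qx+b$ and $\hat f(r(x))=Qf(x)+b$, where $Q$ is orthogonal.*

*(b) Some model attains the minimum of $\mathcal L^{\to}$ over all scores if and only if $q$ is Gaussian. If $q=\mathcal N(0,S)$, the minimizers are exactly the models with*

$$r(x)=Lx+b,\qquad L^\top L=I-\sigma^2S^{-1},\qquad \hat f(r(x))=L(I-\sigma^2S^{-1})^{-1}f(x)+b.$$

*Proof.* See Appendix D. ∎

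The factor in (b) is the anisotropic form of the shrinkage found by Eysenbach et al. (2024). Stationarity turns it into a statement that does not involve $\sigma$.

**Corollary 3 (Reciprocal spectrum).** *Let $f(x)=Ax$, with $A$ invertible and of spectral radius less than one. Every minimizer of $\mathcal L^\to$ has an affine dynamics model with matrix*

$$\hat A=(LS)\,A^{-\top}(LS)^{-1}.$$

*Each eigenvalue $\varrho e^{i\varphi}$ of $A$ is replaced by $\varrho^{-1}e^{i\varphi}$.*

*Proof.* The stationary law is Gaussian with $S-\sigma^2I=ASA^\top$. Hence $(I-\sigma^2S^{-1})^{-1}A=S(ASA^\top)^{-1}A=SA^{-\top}S^{-1}$. The spectrum of $A$ is closed under conjugation. ∎

A damped oscillation is therefore returned as a growing oscillation of the same frequency, while the latent $R^2$ equals one. Learning the correction freely does not repair this.

**Corollary 4 (A free correction).** *Assume (A1), and minimize $\mathcal L^\to$ over scores $\psi(y,y')-\alpha(y')$ with $\alpha$ unrestricted. For every positive definite $P$ and every vector $c$, some global minimizer has $r$ affine and invertible, and $r^{-1}\circ\hat f\circ r=Pf+c$.*

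The proof is in Appendix D. The DCL theorem must thus be read with $\alpha$ tied to $\log q$, as it is in the original proof.

## 5 Discussion

The bias is easy to miss. It leaves the latents intact, and in Theorem 1 it moves one-step predictions by only $O(\sigma^2)$. The linear benchmarks of DCL use orthogonal matrices, which are precisely the fixed points of $A\mapsto A^{-\top}$. The bias matters when stability or damping is read from the predictor. Contrastive dynamics models are now used for mechanistic and physical modeling (Schmidt et al., 2026; Li et al., 2026), although our theorems do not cover the multi-step objectives of those works.

Recent identifiability results for distribution matching (Mikulasch and Zenke, 2026) and LeJEPA (Klindt et al., 2026) give conditions under which an objective recovers the truth. Theorem 1 describes the system that a misspecified objective recovers in its place. The family $f_\lambda$ is reminiscent of the density-dependent drifts of diffusion maps (Coifman and Lafon, 2006). There the geometry is given, whereas here it is learned, and we must show that the encoder cannot absorb the bias.

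Our results concern population losses with the correct latent dimension, and we report no experiments. We obtain no rate for $0<\lambda<1$. We assume (A2) rather than derive it from $f$. It excludes attractors whose thickness is comparable to the noise, for which the non-linear forward problem remains open. Theorem 2(a) does apply to such systems.

## 6 Conclusion

Without a marginal correction, the direction of the softmax determines which dynamics are identified. Contrasting futures reverses dissipation, the symmetrized loss removes it, and contrasting pasts recovers the true system.

## References

- Baptista, Stuart, Tran (2025). A mathematical perspective on contrastive learning. arXiv:2505.24134.
- Brudnyi, Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija* 7.
- Coifman, Lafon (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.* 21.
- Diaconis, Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.
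- Eysenbach, Myers, Salakhutdinov, Levine (2024). Inference via interpolation. NeurIPS. arXiv:2403.04082.
- Friesecke, James, Müller (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55.
- González Laiz, Schmidt, Schneider (2025). Self-supervised contrastive learning performs non-linear system identification. ICLR. arXiv:2410.14673.
- Khemakhem, Kingma, Monti, Hyvärinen (2020). Variational autoencoders and nonlinear ICA. AISTATS.
- Klindt, LeCun, Balestriero (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Li, Tan, Moyer, Beckers (2026). Identify then realize. arXiv:2605.16682.
- Ma, Collins (2018). Noise contrastive estimation and negative sampling for conditional models. EMNLP.
- Matthes, Han, Shen (2023). Towards a unified framework of contrastive learning for disentangled representations. NeurIPS.
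- Mikulasch, Zenke (2026). Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517.
- Nelson (1967). *Dynamical Theories of Brownian Motion.* Princeton University Press.
- van den Oord, Li, Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Radford et al. (2021). Learning transferable visual models from natural language supervision. ICML.
- Roeder, Metz, Kingma (2021). On linear identifiability of learned representations. ICML.
- Schmidt, González Laiz, Szuppinger, Schneider (2026). world2vec. arXiv:2610.40637.
- Song et al. (2021). Score-based generative modeling through stochastic differential equations. ICLR.
- Zimmermann, Sharma, Schneider, Bethge, Brendel (2021). Contrastive learning inverts the data generating process. ICML.

# Supplementary Material

Throughout, $\gamma$ is the standard Gaussian density, $\rho(t)=\min(|t|,1)$ for scalars or vectors, and $[t]_\tau$ is $t$ clipped to $[-\tau,\tau]$. Constants $c,C>0$ may depend on $d,K,\lambda,\delta$ and on a compact set under discussion. They never depend on $\sigma$, $M$ or the model.

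## A The excess loss

Put $U=f(X)$ and $V=U+\sigma N$, with $N$ standard Gaussian. Since $f$ and $g$ have Borel inverses on their ranges, we regard $\psi$ as a function of $(u,v)$. Define

$$w(u,v)=\frac{\sigma^{-d}\gamma((v-u)/\sigma)}{q(v)},\qquad \Delta=\psi-\log w,\qquad \mathcal E=\mathcal L[\psi]-\mathcal L[\log w].$$

The last loss is finite because $U$ and $V$ have finite mutual information. Statements without arrows hold for both directions.

Call the shared argument of the scores the *anchor* $z$. We parameterize a candidate pair by $n$:

$$(u,v)=(z,z+\sigma n)\ \text{ (forward)},\qquad (u,v)=(z-\sigma n,z)\ \text{ (backward)}.$$

Let $D(z,n,n')$ be the value of $\Delta$ at candidate $n$ minus its value at candidate $n'$.

Number the candidates $0,\dots,M$, with $0$ the positive, and put $\pi_i=w_i/\sum_jw_j$. This is the posterior probability that candidate $i$ is the positive when the order is hidden. So $\mathbb E F_0=\mathbb E\sum_i\pi_iF_i$ for every non-negative, permutation-equivariant family $F_i$.

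Let $\ell_i=\Delta_i-\log\sum_j\pi_je^{\Delta_j}$ and $\Phi(t)=e^t-1-t$. Then $\mathbb Ee^{\ell_0}=1$, and

$$\mathcal E=-\mathbb E\ell_0=\mathbb E\sum_i\pi_i\Phi(\ell_i)=\mathbb E\min_{k\in\mathbb R}\sum_i\pi_i\Phi(\Delta_i-k). \tag{4}$$

Define a measure by $\int F\,d\mu=\omega^{-1}\mathbb E\sum_{i\ne j}\pi_i\pi_jF(z,n_i,n_j)$. The expectation equals $M\,\mathbb E[\pi_1F(z,n_0,n_1)]$. Weighting a negative by $w_1$ turns it into a second, conditionally independent positive. The densities are therefore

$$\mu^\to=\bar q(z)\gamma(n)\gamma(n')\frac W\omega,\qquad \mu^\leftarrow=\frac{\bar q(z-\sigma n)\bar q(z-\sigma n')}{q(z)}\gamma(n)\gamma(n')\frac W\omega. \tag{5}$$

Here $W=\mathbb E\frac{M}{w+w'+\Sigma}$, where $w,w'$ are the weights of the two candidates and $\Sigma$ is the sum of the weights of $M-1$ independent negatives. Given the anchor, each of these has mean one.

For $M=\infty$, read $\sum_i\pi_i$ as the conditional expectation over a positive given the anchor. All formulas then hold with $W=\omega=1$.

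**Lemma 1.** *For $0<\tau\le1$,*

$$\frac{e^{-\sqrt\tau}}{4(1+\tau)}\int[D]_\tau^2\,d\mu\ \le\ \frac{\mathcal E}{\omega}\ \le\ \int\Big(\frac{D^2}4+|D|^3e^{|D|}\Big)d\mu.$$

*In particular, $\mathcal E=0$ if and only if $\Delta$ is almost everywhere a function of the anchor.*

*Proof.* Put $t_i=[\ell_i]_{\sqrt\tau}$. Then $\Phi(\ell_i)\ge\frac12e^{-\sqrt\tau}t_i^2$. Also

$$[\ell_i-\ell_j]_\tau^2\le(t_i-t_j)^2+\tau(t_i^2+t_j^2),$$

since the last term is at least $\tau^2$ if either value is clipped. Summing the right side against $\pi_i\pi_j$ gives at most $2(1+\tau)\sum_i\pi_it_i^2$. This proves the lower bound.

For the upper bound take $k=\sum_j\pi_j\Delta_j$ in (4), and use $\Phi(t)\le t^2/2+|t|^3e^{|t|}$. The variance is half the mean squared difference, and Jensen's inequality handles the convex remainder. ∎

We record some consequences of (A2), valid for both densities. Since $\mathbb E\beta(X)=0$ and $\beta$ is Lipschitz, $|\beta(x)|\le C(1+|x|)$. Integrating $q(y)\ge q(x)e^{\beta(x)\cdot(y-x)-K|y-x|^2/2}$ gives $q\le C$. A fixed ball has mass at least $\frac12$, so the gradient bound gives $q\ge c$ on each compact set.

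**Lemma 2.** *Assume (A1) and (A2), and let $\sigma\to0$.*

1. *The density $\mu$ is at least $c$ on each compact set.*
2. *$\int e^{c(|z|^2+|n|^2+|n'|^2)}d\mu\le C$.*
3. *Along a subsequence, $\log q$ converges in $C^1_{\rm loc}$ to some $\log q_0$, and $\mu^\to,\mu^\leftarrow$ converge in $L^1$ to the same limit $\mu_0$.*

*Proof.* (1) Jensen's inequality gives $W\ge M/(w+w'+M)$. On compact sets $w,w'\le C\sigma^{-d}$, so $W\ge c\omega$.

(2) We claim that the $(u,n)$-marginal of $\mu$ is at most $C\bar q(u)e^{-|n|^2/4}$. If $\omega=1$, then $\sum_j\pi_j\le1$ bounds it by $\bar q(u)\gamma(n)$. Otherwise $W/\omega\le(2\sigma^d\sqrt{ww'})^{-1}$, and (5) gives $\mu\le C\bar q(u)\sqrt{\gamma(n)\gamma(n')}$ in both directions. This proves the claim. Now use (A2), the bound $|z|\le|u|+|n|$, the symmetry in $n,n'$, and Cauchy–Schwarz.

(3) The Arzelà–Ascoli theorem gives $q_0$, which is a probability density by tightness. Since $q=\bar q*\mathcal N(0,\sigma^2I)$, also $\bar q\to q_0$ locally uniformly. We may assume $M\sigma^d\to m\in[0,\infty]$.

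If $m=\infty$, the Jensen bound gives $\liminf\mu\ge q_0(z)\gamma(n)\gamma(n')$ pointwise. The mass of $\mu$ is eventually at most one, so Scheffé's argument gives convergence in $L^1$.

If $m<\infty$, write

$$\frac W\omega=\max(1,M\sigma^d)\int_0^\infty e^{-t\sigma^d(w+w')}\,\mathbb Ee^{-t\sigma^d\Sigma}\,dt.$$

In both directions $\sigma^dw\to\gamma(n)/q_0(z)$. For one negative, substitute $z\pm\sigma n$ for its position. Dominated convergence, using $1-e^{-y}\le y$, gives in both directions

$$\mathbb Ee^{-t\sigma^dw_j}=1-\sigma^d(\Lambda_t+o(1)),\qquad \Lambda_t=q_0(z)\int\big(1-e^{-t\gamma(n)/q_0(z)}\big)dn.$$

Thus $\mathbb Ee^{-t\sigma^d\Sigma}\to e^{-m\Lambda_t}$. The two densities are locally uniformly bounded and have the same pointwise limit. Part (2) controls their tails. ∎

## B Rigidity of measurable encoders

We use the Remez inequality (Brudnyi and Ganzburg, 1973) in the following form. If $p$ is a polynomial of degree at most two and $H$ fills at least half of a fixed ball, then $\sup_H|p|\ge c\|p\|$, where $\|p\|$ is the norm of the coefficients. It has this consequence:

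> **(R)** If $|\zeta(v)|\le t$ and $|p(v+\zeta(v))|\le t$ on such a set $H$, and $t$ is small, then $\|p\|\le Ct$.

Indeed, $c\|p\|\le t+Ct\|p\|$.

The next lemma is a quantitative version of the differencing argument for linear identifiability (Khemakhem et al., 2020; Roeder et al., 2021).

**Lemma 3.** *Let $B$ be a ball of radius $2$, let $r,s:B\to\mathbb R^d$ be Borel, and put $F(u,v)=\frac12|s(u)-r(v)|^2-\frac12|u-v|^2$. Suppose that $\int_{B^3}\rho(F(u,v)-F(u,v'))\le\eta$, where $\eta>0$. Then some Euclidean isometry $T$ satisfies*

$$\int_B\rho(r-T)+\int_B\rho(s-T)+\int_{B^2}\rho(F)\le C\eta.$$

*Proof.* Center $B$ at zero. Since $\rho\le1$, we may assume that $\eta$ is small.

**Step 1: The encoder is nearly affine.** Choose $v_0$ so that $E(u,v)=F(u,v)-F(u,v_0)$ and $\eta(u)=\int_B\rho(E(u,v))\,dv$ satisfy $\int_B\eta(u)\,du\le C\eta$. Choose $u_0,\dots,u_d$ within $1/(10d)$ of $0,e_1,\dots,e_d$ with $\eta(u_i)\le C\eta$. Put $\kappa(v)=\sum_i|E(u_i,v)|$. Then $\int_B\rho(\kappa)\le C\eta$, so $\kappa\le C\eta$ on three quarters of $B$.

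Expanding the squares gives

$$E(u,v)-E(u_0,v)=(u-u_0)\cdot(v-v_0)-(s(u)-s(u_0))\cdot(r(v)-r(v_0)). \tag{6}$$

The matrix with rows $u_i-u_0$ has a bounded inverse. Hence (6) yields a matrix $P$ with

$$P(r(v)-r(v_0))=v-v_0+\zeta(v),\qquad|\zeta|\le C\kappa.$$

If a unit vector $k$ were orthogonal to the range of $P$, the polynomial $k\cdot(y-v_0)$ would contradict (R). So $L=P^{-1}$ exists, and $r(v)=A(v+\zeta(v))$ with $A(y)=r(v_0)+L(y-v_0)$.

**Step 2: It is nearly an isometry.** Let

$$p(y)=\tfrac12|A(y)-s(u_0)|^2-\tfrac12|y-u_0|^2-F(u_0,v_0).$$

Where $\kappa\le1$, we have $p(v+\zeta(v))=E(u_0,v)+O(\kappa(v))$. By (R), $\|p\|\le C\eta$. The Hessian of $p$ and its gradient at $u_0$ give $L^\top L=I+O(\eta)$ and $A(u_0)=s(u_0)+O(\eta)$.

Let $Q$ be the orthogonal polar factor of $L$, and put $T(y)=s(u_0)+Q(y-u_0)$. Then $|r-T|\le C(\eta+\kappa)$ on $B$.

**Step 3: The predictor is near the same isometry.** Let

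$$p_u(y)=\big(L^\top(s(u)-s(u_0))-(u-u_0)\big)\cdot(y-v_0).$$

By (6), $|p_u(v+\zeta(v))|\le|E(u,v)|+C\kappa(v)$. If $\eta(u)$ is small, Markov's inequality and (R) give $\rho(s(u)-T(u))\le C(\eta+\eta(u))$. Otherwise this bound is trivial. Finally, $\rho(F(u,v))\le C\rho(s(u)-T(u))+C\rho(r(v)-T(v))$. Integrating these bounds completes the proof. ∎

We now join the local isometries. The statement is in the spirit of geometric rigidity (Friesecke et al., 2002), and the proof uses canonical paths (Diaconis and Stroock, 1991).

**Lemma 4.** *Let $\Omega=[-R,R]^d$ with $R\ge1$, and let $\sigma\le\frac12$. For Borel $r,s$ put $F(u,v)=(|s(u)-r(v)|^2-|u-v|^2)/2\sigma^2$. Suppose that, for some $t>0$,*

$$\int_{[-R-1,R+1]^d}\int_{|n|,|n'|\le4}\rho\big(F(u,u+\sigma n)-F(u,u+\sigma n')\big)\le\sigma t. \tag{7}$$

1. *Then $\int_\Omega\int_{|n|\le1}\rho(F(u,u+\sigma n))\le C\sigma t$.*
2. *If $t\le t_0(d,R,\delta)$, there are an orthogonal $Q$, a vector $b$ and a set $G\subset\Omega$ with $|\Omega\setminus G|\le\delta$ such that, for $u,v\in G$ with $|u-v|\le\sigma$,*

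$$|r(v)-Qv-b|\le Ct,\qquad|s(u)-r(v)-Q(u-v)|\le Ct(\sigma^2+|u-v|).$$

*Proof.* Cover $\Omega$ by a regular grid with $m\le C/\sigma$ points per side and spacing between $\sigma/(2\sqrt d)$ and $\sigma/\sqrt d$. At each grid point $j$, apply Lemma 3 to $B(j,2\sigma)$, measuring lengths in units of $\sigma$. Take $\eta_j$ to be the local integral plus $\sigma t$. We obtain isometries $T_j$ with linear parts $Q_j$. The balls have bounded overlap, so the mean of the $\eta_j$ is at most $C\sigma t$. Summing the bounds on $\rho(F)$ proves (1).

The balls of adjacent points $j,j'$ both contain $B(j,\sigma)$. If $\eta_j+\eta_{j'}$ is small, Markov's inequality and (R), applied there to $(T_j-T_{j'})/\sigma$, give

$$\|Q_j-Q_{j'}\|+\sup_\Omega|T_j-T_{j'}|\le C(\eta_j+\eta_{j'}). \tag{8}$$

Join two independent uniform grid points by the path that changes the coordinates in order. A given grid point lies on this path with probability at most $dm^{1-d}$. The sum of the $\eta_j$ along the path therefore has mean at most $Cm\sigma t\le Ct$. Fix a starting point $j_0$ for which the conditional mean obeys the same bound, and write $T_{j_0}(v)=Qv+b$.

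By Markov's inequality, outside an arbitrarily small fixed fraction of endpoints $j$, the path sum is at most $Ct$ and $\eta_j\le C\sigma t$. Call these endpoints good. For small $t$, (8) applies at every step of their paths, so

$$\|Q_j-Q\|+\sup_\Omega|T_j-T_{j_0}|\le Ct\quad\text{for good }j.$$

Let $G$ consist of the points $v\in\Omega$ whose nearest grid point is good and which satisfy

$$|r(v)-T_j(v)|+|s(v)-T_j(v)|\le C\sigma^2t$$

for every $j$ within $2\sigma$ of $v$. Lemma 3 and Markov's inequality give $|\Omega\setminus G|\le\delta$ for suitable constants.

Given $u,v\in G$ with $|u-v|\le\sigma$, use the grid point $j$ nearest to $u$. Then $r(v)=T_j(v)+O(\sigma^2t)$ and $s(u)-r(v)=Q_j(u-v)+O(\sigma^2t)$. This proves (2). ∎

## C Proof of the main result

We first evaluate a reference model and reduce the theorem to one estimate. We then prove that estimate for the one-sided losses and, by a Γ-convergence argument, for their mixtures.

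**Step 1: The reference model.** Let $\psi_\lambda$ be the score of the model $r=\mathrm{id}$, $\hat f=f_\lambda$. Write $\Delta_\lambda,D_\lambda$ for its errors. With $v=u+\sigma n$ and $k_\sigma=\frac d2\log(2\pi\sigma^2)$,

$$\Delta_\lambda(u,v)=\log q(v)-\lambda\sigma\beta(u)\cdot n-\tfrac12\lambda^2\sigma^2|\beta(u)|^2+k_\sigma. \tag{9}$$

Taylor's theorem gives

$$\big|D^\to_\lambda-(1-\lambda)\sigma\beta(z)\cdot(n-n')\big|\le\tfrac K2\sigma^2(|n|^2+|n'|^2). \tag{10}$$

In the backward direction $\log q(v)$ cancels, so on compact sets

$$D^\leftarrow_\lambda=-\lambda\sigma\beta(z)\cdot(n-n')+O(\sigma^2). \tag{11}$$

Globally, $|D_\lambda|\le C\sigma(1+|z|^2+|n|^2+|n'|^2)$ in both directions. By Lemma 1 and Lemma 2(2), every reference model has excess $O(\omega\sigma^2)$ in both directions. This includes the ground truth $\psi_0$.

**Step 2: Reduction.** For small $\sigma$, the map $\Theta=\mathrm{id}-\lambda\sigma^2\beta$ is a diffeomorphism with Jacobian uniformly close to $I$, and $f_\lambda=\Theta\circ f$. Put $s=\hat f\circ r\circ f_\lambda^{-1}$. The function $F$ of Lemma 4 then satisfies

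$$F(\Theta(u),v)=\psi_\lambda(u,v)-\psi(u,v).$$

Since $\Theta$ moves points of a compact set by $O(\sigma^2)$, a change of variables bounds the left side of (7) by $C\int_{\mathcal K}\rho(D^\to-D_\lambda^\to)$ for a fixed compact set $\mathcal K$.

The variables $X$, $f(X)$ and $f_\lambda(X)$ are uniformly tight and have bounded densities. Choose $R$ large and the exceptional volume in Lemma 4 small. Statements (a) and (b), with $\theta=Ct$, then follow from

$$\int_{\mathcal K}\rho(D^\to-D^\to_\lambda)\le\sigma t,\qquad t\to0. \tag{12}$$

**Step 3: The one-sided losses.** For $\lambda=1$, (10) and Lemmas 1 and 2 show that the reference model has forward excess $O(\omega\sigma^4)$. By (A3), our model has $\mathcal E^\to\le C\omega(\sigma^4+\sigma^2\varepsilon^2)$. Lemma 1 with $\tau=1$, Lemma 2(1) and Cauchy–Schwarz give

$$\int_{\mathcal K}\rho(D^\to)\le C\sigma(\sigma+\varepsilon).$$

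Since $D_1^\to=O(\sigma^2)$ on $\mathcal K$, (12) holds with $t=C(\sigma+\varepsilon)$.

For $\lambda=0$ we have $D_0^\leftarrow=0$, and the same argument gives $\int_{\mathcal K}\rho(D^\leftarrow)\le C\sigma\varepsilon$. Apply Lemma 4 with $r$ and $s$ exchanged. Its second inequality is symmetric under this exchange, and at $u=v$ it transfers the first inequality from $s$ to $r$. This proves the theorem, including (c), for $\lambda\in\{0,1\}$.

**Step 4: An upper bound for the mixed losses.** Let $0<\lambda<1$. It suffices to prove (12) along a subsequence of any given subsequence, so we may use Lemma 2(3). Put $\xi=\nabla\log q_0(z)\cdot(n-n')$, and let $\|\cdot\|$ denote the norm of $L^2(\mu_0)$.

By (10) and (11), $D_\lambda^\to/\sigma\to(1-\lambda)\xi$ and $D_\lambda^\leftarrow/\sigma\to-\lambda\xi$ locally uniformly. Lemma 2(2) controls the tails and the cubic term in Lemma 1. Together with (A3), this gives for our model

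$$\limsup\frac{\lambda\mathcal E^\to+(1-\lambda)\mathcal E^\leftarrow}{\omega\sigma^2}\le\frac{\lambda(1-\lambda)}4\|\xi\|^2. \tag{13}$$

In particular, $\rho(D)/\sigma$ is bounded in $L^2_{\rm loc}$ in both directions. Put $\xi_\sigma=[D]_{\sqrt\sigma}/\sigma$. After passing to a further subsequence, $\xi^\to_\sigma$ and $\xi^\leftarrow_\sigma$ have weak limits $\xi^\to$ and $\xi^\leftarrow$ in $L^2_{\rm loc}$.

**Step 5: The two errors are linked.** We claim that

$$\xi^\to-\xi^\leftarrow=\xi. \tag{14}$$

By Step 4 and (10), $\int\rho(D^\to-D_0^\to)=O(\sigma)$ on every compact set. Apply Lemma 4(1) with $s=\hat f\circ r\circ f^{-1}$. It shows that $(\psi-\psi_0)(z,z+\sigma n)\to0$ locally in measure on $\{|n|\le1\}$. By (9),

$$H(z,n):=\Delta(z,z+\sigma n)-k_\sigma\longrightarrow\log q_0(z)$$

in the same sense. Now

$$D^\to=H(z,n)-H(z,n'),\qquad D^\leftarrow=H(z-\sigma n,n)-H(z-\sigma n',n').$$

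Since $D^\to\to0$ locally in measure, the convergence of $H$ extends to all $n$.

Fix a bounded open set of triples $(z,n,n')$. Clip $H$ at a constant exceeding $1+\sup|\log q_0|$ over a neighborhood of this set. Call the result $\tilde H$, and form $\tilde D$ from $\tilde H$ by the formulas above.

Then $|\tilde D|\le C\rho(D)$, so $\tilde D/\sigma$ is bounded in $L^2$. It agrees with $\xi_\sigma$ outside a set of vanishing measure, and so has the same weak limit. On the other hand, $\tilde H\to\log q_0$ in $L^1$ on the neighborhood. Moving the difference quotient onto a test function gives

$$\frac{\tilde H(z,n)-\tilde H(z-\sigma n,n)}\sigma\longrightarrow n\cdot\nabla\log q_0(z)$$

in distributions. Subtracting the same statement for $n'$ proves (14).

**Step 6: The matching lower bound.** Lemma 1 with $\tau=\sqrt\sigma$ gives $\mathcal E/(\omega\sigma^2)\ge(\frac14-o(1))\int\xi_\sigma^2\,d\mu$. So $\xi_\sigma\sqrt\mu$ is bounded in $L^2(\mathbb R^{3d})$ in both directions. Since $\sqrt\mu\to\sqrt{\mu_0}$ in $L^2$, testing against bounded, compactly supported functions identifies the weak limits as $\xi^\to\sqrt{\mu_0}$ and $\xi^\leftarrow\sqrt{\mu_0}$. Lower semicontinuity and (13) give

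$$\lambda\|\xi^\to\|^2+(1-\lambda)\|\xi^\leftarrow\|^2\le\lambda(1-\lambda)\|\xi\|^2.$$

By (14), the left side equals

$$\lambda(1-\lambda)\|\xi\|^2+\|\xi^\to-(1-\lambda)\xi\|^2.$$

Hence $\xi^\to=(1-\lambda)\xi$ and equality holds throughout. The norms therefore converge, and the weak convergence is strong.

By Lemma 2(1), $\xi_\sigma^\to\to(1-\lambda)\xi$ locally in measure. The clipping acts on a set of vanishing measure, so (10) gives $(D^\to-D_\lambda^\to)/\sigma\to0$ locally in measure. The functions $\rho(D^\to-D^\to_\lambda)/\sigma$ are bounded in $L^2(\mathcal K)$, so they tend to zero in $L^1(\mathcal K)$. This is (12). ∎

## D Proofs of the exact results and of Corollary 1

**Proof of Theorem 2 and Corollary 4.** Put $s=\hat f\circ r\circ f^{-1}$. Then

$$-2\sigma^2\Delta(u,v)=|s(u)-r(v)|^2-|u-v|^2-2\sigma^2\log q(v)+\text{const}.$$

By Lemma 1, zero excess in either direction implies $s(u)\cdot r(v)=u\cdot v+c_1(u)+c_2(v)$ for $\bar q$-almost every $u$ and almost every $v$.

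Choose affinely independent $u_0,\dots,u_d$ at which this holds for almost every $v$. Subtracting the identity at $u_0$ from the others gives $Pr(v)=v+\text{const}$ for some matrix $P$. Thus $r(v)=Lv+b$ with $L$ invertible. Subtracting it from the identity at a general $u$ then gives $s(u)=L^{-\top}u+b+k$ for some vector $k$.

Conversely, every such pair comes from a model, namely $h=r\circ g^{-1}$ and $\hat f=s\circ f\circ r^{-1}$. For these pairs, up to a constant,

$$-2\sigma^2\Delta=\Big[|L^{-\top}u+k|^2-|u|^2\Big]+\Big[|Lv|^2-2k\cdot Lv-|v|^2-2\sigma^2\log q(v)\Big].$$

The backward excess vanishes exactly when the first bracket is constant $\bar q$-almost everywhere. Since the bracket is a polynomial, this means that $L$ is orthogonal and $k=0$. Such models exist, so they are exactly the minimizers. This proves (a).

The forward excess vanishes exactly when the second bracket is constant, which forces $q$ to be Gaussian. After a translation, let $q=\mathcal N(0,S)$. The condition becomes $k=0$ and $L^\top L=I-\sigma^2S^{-1}$. It can be met because $S-\sigma^2I=\operatorname{Cov}(U)$ is positive definite. The identity $L^{-\top}=L(L^\top L)^{-1}$ gives (b).

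A free $\alpha$ can cancel the second bracket for every $L$ and $k$. Then $r^{-1}\circ\hat f\circ r=(L^\top L)^{-1}f+L^{-1}k$, which proves Corollary 4. ∎

**Proof of Corollary 1.** Put $\bar\beta=\nabla\log\bar q$ and $U_t=U+\sqrt tN$. The score of $U_t$, evaluated at $U_t$, is $\mathbb E[\bar\beta(U)\mid U_t]$. In $L^2$ this is at least as close to $\bar\beta(U)$ as $\bar\beta(U_t)$ is, hence within $K\sqrt{td}$ of it. So for $t\le\sigma^2$ the Fisher information of $U_t$ is $\mathcal I+O(\sigma)$. Likewise $\beta(U)=\bar\beta(U)+O(\sigma)$ in $L^2$.

By change of variables, $|\det J_f(X)|=q(X)/\bar q(U)$. Its mean logarithm is the entropy of $U_0$ minus that of $U_{\sigma^2}$. By de Bruijn's identity, the entropy of $U_t$ grows at half its Fisher information. Hence

$$\mathbb E\log|\det J_f(X)|=-\tfrac12\sigma^2\mathcal I+O(\sigma^3).$$

Expanding the determinant and integrating by parts gives

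$$\mathbb E\log\det\big(I-\lambda\sigma^2\nabla\beta(U)\big)=\lambda\sigma^2\,\mathbb E[\beta(U)\cdot\bar\beta(U)]+O(\sigma^4)=\lambda\sigma^2\mathcal I+O(\sigma^3).$$

By (3) and the chain rule, the claim is the sum of these two identities. ∎
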